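\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}

\title{Decentralized Bandit Optimization on Directed Graphs:\\
Paths, Not Cliques, Determine the Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a team that plays $T$ rounds against an adaptive adversary. Each player sees the actions of her parents in a directed acyclic graph and one common bandit reward. \"Ostman, Gattami and Gillblad stated a square-root regret bound for rewards that split over disjoint cliques. We allow arbitrary overlaps and prove a dichotomy: the minimax joint pseudo-regret has order $\sqrt T$ if the graph contains an explicit closure of the reward structure, and order $T$ otherwise. When the reward splits over all maximal cliques, the first case occurs exactly when any two parents of a player are adjacent. For a fixed number of players and large $T$, the regret is then $\sqrt{T\max_Q|\cA_Q|}$, up to a factor logarithmic in the number of actions, where $\cA_Q$ is the joint action space of a directed path $Q$. Decentralization can therefore be exponentially costly. A chain of $n$ players with three actions each has regret between $2^{n/2}\sqrt T$ and $n2^{n/2}\sqrt T$, up to constants, while a central controller attains $\mathcal O(n\sqrt T)$.
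\end{abstract}

\section{Introduction}

Players who share a reward but not their observations must decide how to explore without knowing what their teammates have tried. With stochastic rewards this can be circumvented, since all players can run the same deterministic algorithm and infer each other's actions \citep{Chang21}. Near-optimal algorithms with less coordination are known for stochastic leader-follower hierarchies \citep{Kao22}. Adversarial rewards require randomization, and private random choices make the players' histories diverge.

\citet{Ostman23} model this situation by a directed acyclic graph (DAG) that specifies who observes whom. They assume that the reward is a convex combination of terms on \emph{disjoint} cliques $\cN_k$. Their main result, Theorem~3.4, states a joint pseudo-regret of $\mathcal O(\sqrt{T\max_k|\cA_{\cN_k}|})$, which is the centralized order. Disjointness means that the reward never couples two cliques. It excludes even a chain $1\to2\to3$ with one reward term on each edge.

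For a central controller, overlaps are harmless. The problem is a linear bandit, and $N$ actions in dimension $d$ admit pseudo-regret $\mathcal O(\sqrt{dT\log N})$ \citep{Bubeck12}. Efficient algorithms are available for chains, through shortest paths \citep{Maiti25} or Markov decision processes with aggregate feedback \citep{Lancewicki25}. All of these update on the entire joint action, which no player need see in our setting. Decentralized adversarial learning has mostly been studied in the collision model. There, square-root regret is possible against oblivious adversaries \citep{Bubeck20,Gan26}, whereas an adaptive adversary forces linear regret on players without shared randomness \citep[Proposition~1]{Bubeck20}. To our knowledge, it was not known which observation graphs remove this obstruction, or at what rate.

Several of our tools come from earlier work. Giving a rarely chosen follower a bonus for her slower learning is the idea behind corralling \citep{Agarwal17,Foster20}, and bonuses are propagated along trajectories by \citet{Luo21}. Our first algorithm builds on \textsc{Tsallis-INF} \citep{Zimmert21}. The second uses the linear update of \citet{Cross73}; \citet{Zimmert24} showed that a bias can cancel the second-order error of linear updates. Sending bits through actions is common in multiplayer bandits \citep{Boursier19,Bubeck20}. Our square-root lower bounds use noise shared by all reward terms, as in \citet{Cohen17}.

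\paragraph{Contributions:}
For every DAG and every family of overlapping reward terms, we decide whether the minimax joint pseudo-regret has order $\sqrt T$ or $T$ (Theorem~\ref{thm:main}). Our upper bound depends on a weighted count of directed paths. For rewards on the maximal cliques of the DAG, we prove a lower bound that depends on the heaviest path. It shows that the clique-size rate does not survive overlaps, and that the price of decentralization can be exponential in the depth of the graph.

For disjoint cliques we obtain the exact order $\sum_k\sqrt{|\cA_{\cN_k}|T}$ (Corollary~\ref{cor:disjoint}). This contains the rate stated by \citet{Ostman23} when the number of cliques is fixed. We prove it with a different algorithm and do not use their results, because their two-player argument has a gap. It applies the guarantee of the follower's learner for a leader action $a$ to rounds in which $a$ need not have been played.

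\section{Problem formulation}\label{sec:prob}

This section describes the game and the graph quantities that appear in our bounds. The players $\cV=[n]$ are numbered in a topological order of a DAG $\cG$, in which player $i$ has the parent set $\cE_i$. Her action set is $\cA_i=\{0,\dots,A_i-1\}$, where $A_i\ge2$. For $U\subseteq\cV$ we write $\cA_U=\prod_{i\in U}\cA_i$, with $|\cA_\emptyset|=1$, and $\ba_U$ is the restriction of a joint action $\ba$ to $U$.

Let $\cC=\{\cN_k\}$ be a family of nonempty sets, called \emph{groups}, whose union is $\cV$. Groups may overlap and need not be cliques. The reward in round $t$ is
\begin{equation}\label{eq:reward}
r_t(\ba)=\sum_k\beta_k\,r_t^k(\ba_{\cN_k}),\qquad r_t^k:\cA_{\cN_k}\to[0,1],
\end{equation}
where the weights are positive and sum to one. The smallest weight is $\beta_{\min}$. The players know $\cG$, $\cC$, the action sets and $T$. A round has three steps.
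\begin{enumerate}
\item The adversary chooses $r_t$, possibly at random. It knows the strategies and all past actions and rewards.
\item In order, each player $i$ observes $u=\ba_{\cE_i}(t)$ and draws $a_i(t)\sim\pi_{i,t}(\cdot\mid u)$ with fresh private randomness. The kernel $\pi_{i,t}$ is a measurable function of her own past actions, her parents' past actions and the past rewards.\footnote{Players have perfect recall, so by Kuhn's theorem private randomness kept across rounds adds nothing. A shared seed hidden from the adversary would let them simulate a central controller, and is not available.}
\item Every player observes $y_t=r_t(\ba(t))$.
\end{enumerate}
The joint pseudo-regret is
\[
R(T)=\max_{\ba^\star\in\cA_\cV}\E\sum_{t=1}^T\bigl(r_t(\ba^\star)-r_t(\ba(t))\bigr),
\]
and $R^\star(T)$ is the infimum over strategies of its supremum over adversaries. We write $p_t$ for the law of $\ba(t)$ given the past, $p_t(\ba_U)$ for its marginals, and $\E_t$ for expectation given the past and $r_t$.

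A DAG is \emph{moral} if any two parents of a vertex are adjacent. The \emph{closure} $\cH$ of $\cC$ is the smallest DAG on $[n]$ that has the edge $i\to j$ whenever $i<j$ and
\begin{enumerate}
\item[(i)] $i$ and $j$ belong to a common group, or
\item[(ii)] $i$ and $j$ have a common child in $\cH$.
\end{enumerate}
This is the fill-in graph of vertex elimination \citep{Rose76}, and it is moral. Let $P_i$ be the parent set of $i$ in $\cH$, and let $F_i=P_i\cup\{i\}$. Every clique $U$ of $\cH$ lies in $F_{\max U}$. This applies to every group and to every nonempty subset of a set $P_i$.

Finally, let $Q$ range over the directed paths of $\cH$, including single vertices, and put
\begin{equation}\label{eq:KD}
K=\max_Q\prod_{i\in Q}(A_i-1),\qquad D=\sum_Q\prod_{i\in Q}(A_i-1).
\end{equation}
A path is determined by its vertex set, and every nonempty subset of a clique is a path. In particular, the paths inside $F_i$ that end at $i$ have total weight $(A_i-1)|\cA_{P_i}|$. Hence
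\begin{equation}\label{eq:facts}
n\le\sum_i|\cA_{P_i}|\le D,\qquad \sum_i|\cA_{F_i}|\le2D,\qquad K\le D\le\min\{2^nK,|\cA_\cV|\}.
\end{equation}

\section{Analysis of the joint pseudo-regret}

We first treat transitive closures, where a follower can reproduce the computations of her leaders. We then remove transitivity, prove the lower bounds, and collect the results in Theorem~\ref{thm:main}. Both algorithms rest on the following identity. It extends to moral DAGs the decompositions used for paths by \citet{Lancewicki25} and \citet{Maiti25}.

\begin{lemma}[Local decomposition of the regret]\label{lem:dec}
Let $p(\ba)=\prod_i\pi_i(a_i\mid\ba_{P_i})$ with positive kernels $\pi_i$, and let $r$ have the form~\eqref{eq:reward}. Then, for every $\ba$,
\[
r(\ba)-\E_p[r]=\sum_{i=1}^n\bigl(\E_p[r\mid\ba_{F_i}]-\E_p[r\mid\ba_{P_i}]\bigr).
\]
\end{lemma}
\begin{proof}
Write $r=\sum_if_i(\ba_{F_i})$. For $i=n,\dots,1$, subtract $\E_p[f_i\mid\ba_{P_i}]$ from $f_i$ and add it to $f_{\max P_i}$, or to a constant term if $P_i=\emptyset$. This gives $r=\E_p[r]+\sum_jf_j(\ba_{F_j})$ with $\E_p[f_j\mid\ba_{[j-1]}]=0$ for all $j$.

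Consider $\E_p[f_j\mid\ba_{F_i}]-\E_p[f_j\mid\ba_{P_i}]$. For $j>i$ both terms vanish. For $j<i$ they are equal, because $a_i$ is independent of $\ba_{[i-1]}$ given $\ba_{P_i}$. For $j=i$ the difference is $f_i(\ba_{F_i})$. Sum over $i$ and $j$.
\end{proof}

Suppose that $\cH\subseteq\cG$ and that $\cH$ is transitive, as it is for disjoint cliques. Then $P_i=F_{\max P_i}$ whenever $P_i\neq\emptyset$. Thus $P_i$ is the set of ancestors of $i$ in the forest with edges $\max P_i\to i$. Define
\[
S_t(\ba_U)=\sum_{s\le t}\frac1{p_s(\ba_U)},\qquad
g_i=4\sum_{k:\,i\in P_k}\sqrt{|\cA_{F_k\setminus F_i}|}.
\]
In Algorithm~\ref{alg:1}, the bonus $g_i\sqrt{S_t(u,v)}$ pays for the regret of the descendants of $i$ after the joint action $(u,v)$.

\begin{algorithm}[ht]
\caption{Round $t$ for player $i$ when $\cH$ is transitive (initially $L_0=0$)}\label{alg:1}
\begin{algorithmic}[1]
\STATE compute $p_t(u)$ and $S_t(u)$ for all $u\in\cA_{P_i}$ by simulating the players in $P_i$
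\STATE for each $u$, let $\pi_{i,t}(\cdot\mid u)$ be the positive probability vector $q$ for which
\[
\sqrt{S_t(u)/q_v}+g_i\sqrt{S_{t-1}(u,v)+1/(p_t(u)q_v)}-L_{t-1}(u,v)
\]
has the same value for all $v\in\cA_i$
\STATE play $a_i(t)\sim\pi_{i,t}(\cdot\mid\ba_{P_i}(t))$ and observe $y_t$
\STATE set $L_t=L_{t-1}+\hat\ell_t$, where $\hat\ell_t(u,v)=(1-y_t)\ind\{\ba_{F_i}(t)=(u,v)\}/p_t(u,v)$
\end{algorithmic}
\end{algorithm}

The simulation in line~1 is possible because $F_j\subseteq P_i$ for $j\in P_i$. The expression in line~2 is continuous and strictly decreasing in $q_v$, and it diverges as $q_v\downarrow0$. So $q$ exists and is unique. By induction on $t$, all probabilities are bounded below by deterministic positive numbers, and the expectations below are finite.

\begin{theorem}[Joint pseudo-regret for transitive closures]\label{thm:nested}
If $\cH\subseteq\cG$ and $\cH$ is transitive, Algorithm~\ref{alg:1} satisfies
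\[
R(T)\le4\sqrt T\sum_{i=1}^n\sqrt{|\cA_{F_i}|}\le4\sqrt{2nDT}.
\]
\end{theorem}
\begin{proof}
Fix $\ba^\star$ and $i$, and let $u=\ba^\star_{P_i}$. Abbreviate
\[
q_t=\pi_{i,t}(\cdot\mid u),\quad \ell_t=\hat\ell_t(u,\cdot),\quad w_t=1/p_t(u),\quad
\alpha_t=\sqrt{S_t(u)},\quad x_{t,v}=\sqrt{S_t(u,v)},
\]
so that $w_t=\alpha_t^2-\alpha_{t-1}^2$. On the simplex, define
\[
J_t(q)=\Bigl\langle q,\sum_{s\le t}\ell_s-g_ix_t\Bigr\rangle-2\alpha_t\sum_v\sqrt{q_v},\qquad J_0=0.
\]
By line~2, the gradient of $J_t-\langle\cdot,\ell_t\rangle$ at $q_t$ is a constant vector. Put $z_v=\sqrt{q_{t,v}}-\sqrt{q_v}$. Since $q_{t,v}-q_v\le2\sqrt{q_{t,v}}\,z_v$ and $\ell_t\ge0$,
\[
J_t(q)-J_t(q_t)=\langle q-q_t,\ell_t\rangle+\alpha_t\sum_v\frac{z_v^2}{\sqrt{q_{t,v}}}
\ge-\frac1{\alpha_t}\sum_vq_{t,v}^{3/2}\ell_{t,v}^2.
\]
We also have
\[
J_t(q_t)\ge\min J_{t-1}+\langle q_t,\ell_t\rangle-g_i\langle q_t,x_t-x_{t-1}\rangle-2\sqrt{A_i}(\alpha_t-\alpha_{t-1}).
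\]
Sum over $t$ and bound $\min J_T$ by its value at the vertex $a_i^\star$. This yields
\begin{equation}\label{eq:ftrl}
\sum_t\bigl(\langle q_t,\ell_t\rangle-\ell_{t,a_i^\star}\bigr)
\le2\sqrt{A_i}\,\alpha_T+\sum_{t,v}\frac{q_{t,v}^{3/2}\ell_{t,v}^2}{\alpha_t}
+g_i\sum_t\langle q_t,x_t-x_{t-1}\rangle-g_ix_{T,a_i^\star}.
\end{equation}
As $\E_t\ell_{t,v}^2\le w_t/q_{t,v}$, round $t$ contributes at most $\sqrt{A_i}\,w_t/\alpha_t\le2\sqrt{A_i}(\alpha_t-\alpha_{t-1})$ to the second term in conditional expectation.

For the third term, Cauchy--Schwarz gives $\alpha_t^4\le x_{t,v}^2\sum_{s\le t}w_sq_{s,v}$. Thus $\sum_vx_{t,v}^{-2}\le\alpha_t^{-2}$, and so $\sum_vx_{t,v}^{-1}\le\sqrt{A_i}/\alpha_t$. One more application gives
\begin{align*}
\langle q_t,x_t-x_{t-1}\rangle=\sum_v\frac{w_t}{x_{t,v}+x_{t-1,v}}
&\le\frac{w_t}{(\alpha_t+\alpha_{t-1})^2}\sum_v\Bigl(\frac{\alpha_t^2}{x_{t,v}}+\frac{\alpha_{t-1}^2}{x_{t-1,v}}\Bigr)\\
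&\le\sqrt{A_i}(\alpha_t-\alpha_{t-1}),
\end{align*}
where the last fraction is omitted for $t=1$.

Let $\gamma_i=\sqrt{A_i}(4+g_i)$. Since $\E_t\ell_{t,v}=1-\E_{p_t}[r_t\mid u,v]$, the expectation of~\eqref{eq:ftrl} gives
\[
\E\sum_t\bigl(\E_{p_t}[r_t\mid\ba^\star_{F_i}]-\E_{p_t}[r_t\mid\ba^\star_{P_i}]\bigr)
\le\E\Bigl[\gamma_i\sqrt{S_T(\ba^\star_{P_i})}-g_i\sqrt{S_T(\ba^\star_{F_i})}\Bigr].
\]
By Lemma~\ref{lem:dec}, the left-hand sides sum to the regret against $\ba^\star$. The right-hand sides telescope along the forest, because $g_i=\sum_{k:P_k=F_i}\gamma_k$. What remains is $\sqrt T\sum_{i:P_i=\emptyset}\gamma_i=4\sqrt T\sum_i\sqrt{|\cA_{F_i}|}$. The second bound follows from~\eqref{eq:facts}.
\end{proof}

Without transitivity, line~1 is impossible. In the chain $1\to2\to3$, player~3 cannot simulate player~2, and so she lacks her importance weights. We resolve this with an update that commutes with marginalization. Neighbors then agree on the law of the actions that both of them see.

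Each player keeps a positive table $m_i$ on $\cA_{F_i}$ of total mass $M$. For $U\subseteq F_i$ we write $m_i(\ba_U)$ for its marginal, so $m_i(\ba_\emptyset)=M$. The player uses the kernel $\pi_i(v\mid u)=m_i(u,v)/m_i(u)$, where $u\in\cA_{P_i}$. The tables are \emph{consistent} if $m_i$ and $m_{\max P_i}$ have the same marginal on $P_i$ whenever $P_i\ne\emptyset$. In that case induction on $i$ shows that $m_i/M$ is the $F_i$-marginal of $p=\prod_j\pi_j$, as for calibrated clique trees \citep{Koller09}. We may then write $m(\ba_U)$ without an index.

Algorithm~\ref{alg:2} alternates this update with a \emph{refresh}, which moves mass toward rare actions and announces the change downstream. Its parameters are
\[
V_i=(A_i-1)\Bigl(6+\sum_{k:\,i\in P_k}V_k\Bigr),\qquad W=\sum_iV_i,\qquad\lambda=1-\frac WM,
\]
and an integer $M\ge W$. Since $V_i$ is six times the weight of the paths that start at $i$, we have $W=6D$.

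\begin{algorithm}[ht]
\caption{Learning on an arbitrary closure $\cH\subseteq\cG$}\label{alg:2}
\begin{algorithmic}[1]
\STATE start from uniform tables, and repeat the following epoch until round $T$
\FOR{$i=1,\dots,n$ (refresh)}
\STATE if $P_i=\emptyset$, set $w=M$; otherwise player $j=\max P_i$ sends $m_j'(u)-\lambda m_j(u)$ for all $u\in\cA_{P_i}$, and player $i$ adds $\lambda m_i(u)$ to recover $w(u)=m_j'(u)$
\STATE among positive tables $x$ on $\cA_{F_i}$ with $\sum_vx(u,v)=w(u)$, player $i$ maximizes
\[
\sum_{u,v}\bigl(w(u)\pi_i(v\mid u)+3\bigr)\ln x(u,v)+\sum_{k:\,i\in P_k}V_k\sum_{b\in\cA_{P_k\cap[i]}}\ln x(b)
\]
\STATE she rounds $x$ to a table $m_i'$ with the same row sums, such that every entry changes by at most $W^{-2}$ and $m_i'-\lambda m_i$ takes values in $W^{-2}\mathbb Z$
\ENDFOR
\STATE every player replaces $m_i$ by $m_i'$
\FOR{$M$ rounds (learning)}
\STATE every player $i$ plays $a_i(t)\sim\pi_i(\cdot\mid\ba_{P_i}(t))$, observes $y_t$, and sets
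\[
m_i(b)\leftarrow(1-y_t/M)\,m_i(b)+y_t\ind\{\ba_{F_i}(t)=b\},\qquad b\in\cA_{F_i}
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

The messages need no extra channel. They are sent on a fixed schedule, one bit per round, by playing action $0$ or $1$ while the other players play $0$. These rounds count toward the regret, and their rewards are ignored. The objective in line~4 is strictly concave and tends to $-\infty$ at the boundary, so it has a unique maximizer. The rounding in line~5 is possible because the row sums of $x-\lambda m_i$ lie in $W^{-2}\mathbb Z$. Learning rounds preserve positivity, total mass and consistency.

\begin{lemma}[Effect of a refresh]\label{lem:refresh}
A refresh turns positive consistent tables into positive consistent tables and takes at most $4D\log_2W$ rounds. The old and new joint laws $p$ and $p'$ satisfy, for every $\ba$,
\[
\ln\frac{p'(\ba)}{p(\ba)}\ge\sum_{i=1}^n\frac2{m'(\ba_{F_i})}-\frac WM.
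\]
\end{lemma}
\begin{proof}
Consistency holds by the constraint on the row sums. Define
\[
\Phi_i(\ba)=\sum_{k>i}\frac{V_k}{m'(\ba_{P_k\cap[i]})},\qquad
\rho_i(\ba)=\frac{\pi_i(a_i\mid\ba_{P_i})}{\pi_i'(a_i\mid\ba_{P_i})}.
\]
The function $\Phi_i$ involves only $m_1',\dots,m_i'$, and $\Phi_0=W/M\le1$. We show by induction that $m_i'$ is positive and that, for every $\ba$,
\begin{equation}\label{eq:step}
\rho_i+\frac2{m'(\ba_{F_i})}+\Phi_i\le1+\Phi_{i-1}.
\end{equation}
Assume this for all smaller indices. Then $\Phi_{i-1}\le n$. Write $(u,v)=(\ba_{P_i},a_i)$. At a positive table $z$, the derivative of the objective with respect to the entry $(u,v)$ is
\[
\Psi_z(u,v)=\frac{w(u)\pi_i(v\mid u)+3}{z(u,v)}+\sum_{k:\,i\in P_k}\frac{V_k}{z(\ba_{P_k\cap[i]})}.
\]
At the maximizer $x$ it does not depend on $v$. It therefore equals its average over $v$ with weights $x(u,v)/w(u)$. The first fraction averages to $1+3A_i/w(u)$.

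For $k$ with $i\in P_k$, let $b=\ba_{P_k\cap[i-1]}$. This is a restriction of $u$, because $P_k$ is a clique. From $x(u,v)\le x(b,v)\le x(b)=m'(b)$ we get
\[
\sum_v\Bigl(1-\frac{x(u,v)}{x(b,v)}\Bigr)\ge\sum_v\frac{x(b,v)-x(u,v)}{m'(b)}=1-\frac{w(u)}{m'(b)},
\]
which rearranges to
\[
\sum_v\frac{x(u,v)}{w(u)}\cdot\frac1{x(b,v)}\le\frac{A_i-1}{w(u)}+\frac1{m'(b)}.
\]
Let $\Xi\ge0$ be the sum of the terms of $\Phi_{i-1}$ with $k>i$ and $i\notin P_k$. These terms appear unchanged in $\Phi_i$. Since $3A_i+(A_i-1)\sum_{k:i\in P_k}V_k\le V_i$, we obtain
\begin{equation}\label{eq:grad}
\Psi_x(u,v)\le1+\frac{V_i}{w(u)}+\sum_{k:\,i\in P_k}\frac{V_k}{m'(\ba_{P_k\cap[i-1]})}=1+\Phi_{i-1}-\Xi\le n+1.
\end{equation}
In particular $x\ge3/(n+1)>W^{-2}$, so $m_i'$ is positive.

It remains to account for the rounding. For $U\subseteq F_i$ we have $m'(\ba_U)\ge m'(\ba_{F_i})$, and hence
\[
\frac{x(\ba_U)}{m'(\ba_U)}\le1+\frac{|\cA_{F_i}|}{W^2\,m'(\ba_{F_i})}.
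\]
By~\eqref{eq:facts}, $(n+1)|\cA_{F_i}|\le W^2$. Thus $\Psi_{m_i'}\le\Psi_x+1/m'(\ba_{F_i})$. On the other hand,
\[
\Psi_{m_i'}=\rho_i+\frac3{m'(\ba_{F_i})}+\Phi_i-\Xi.
\]
Together with~\eqref{eq:grad}, this proves~\eqref{eq:step}.

Summing~\eqref{eq:step} and using $\ln(1/\rho)\ge1-\rho$ gives, for every $i$,
\[
\ln\frac{p'(\ba_{[i]})}{p(\ba_{[i]})}\ge\sum_{j\le i}\frac2{m'(\ba_{F_j})}-\frac WM.
\]
The case $i=n$ is the claimed inequality. For each $i$ it also gives $p'(\ba_{[i]})\ge\lambda p(\ba_{[i]})$. So $m_i'-\lambda m_i$ is nonnegative, and its total mass is $W$. Every number that player $i$ goes on to send thus lies in $W^{-2}\mathbb Z\cap[0,W]$ and needs $\lceil\log_2(W^3+1)\rceil\le4\log_2W$ bits. At most $\sum_i|\cA_{P_i}|\le D$ numbers are sent in total.
\end{proof}

\begin{theorem}[Joint pseudo-regret for arbitrary closures]\label{thm:upper}
Suppose that $\cH\subseteq\cG$. Let $\Gamma=8D\log_2(6D)$ and $\Lambda=\log_2|\cA_\cV|$. With $M=\max\{W,\lceil\sqrt{\Gamma T/\Lambda}\,\rceil\}$, Algorithm~\ref{alg:2} satisfies
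\[
R(T)\le12\sqrt{DT\log_2(6D)\log_2|\cA_\cV|}.
\]
\end{theorem}
\begin{proof}
Fix $\ba^\star$. Consider a learning round $t$ that starts with tables $m$ and changes the joint law from $p$ to $p^+$. Put $I_U=\ind\{\ba_U(t)=\ba_U^\star\}$ and $z=y_t/(1-y_t/M)$, so that $y_t\le z\le y_t+2/M$. The update multiplies $m(\ba_U^\star)$ by $(1-y_t/M)(1+I_Uz/m(\ba_U^\star))$, also when $U=\emptyset$. Since $s-s^2/2\le\ln(1+s)\le s$ for $s\ge0$,
\[
\ln\frac{p^+(\ba^\star)}{p(\ba^\star)}\ge\sum_i\Bigl(\frac{I_{F_i}\,y_t}{m(\ba^\star_{F_i})}-\frac{I_{F_i}}{2m(\ba^\star_{F_i})^2}-\frac{I_{P_i}\,(y_t+2/M)}{m(\ba^\star_{P_i})}\Bigr).
\]
By consistency, $\E_tI_U=m(\ba_U^\star)/M$. Lemma~\ref{lem:dec} therefore gives
\begin{equation}\label{eq:round}
r_t(\ba^\star)-\E_ty_t\le M\,\E_t\ln\frac{p^+(\ba^\star)}{p(\ba^\star)}+\sum_i\frac1{2m(\ba^\star_{F_i})}+\frac{2n}M.
\end{equation}
In each learning round we have $m\ge(1-1/M)^{M-1}m'\ge m'/e$, where $m'$ comes from the latest refresh. Over one epoch, the middle terms of~\eqref{eq:round} thus sum to at most $2M\sum_i1/m'(\ba^\star_{F_i})$. By Lemma~\ref{lem:refresh}, this is at most $W$ plus $M$ times the change of $\ln p(\ba^\star)$ in that refresh.

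The changes of $\ln p(\ba^\star)$ over all learning rounds and completed refreshes add up to at most $\ln|\cA_\cV|\le\Lambda$. There are at most $T/M+1$ epochs, and each round of a refresh costs at most one. Hence
\[
R(T)\le M\Lambda+\frac{2nT}M+\Bigl(\frac TM+1\Bigr)(W+4D\log_2W)\le M\Lambda+\frac{\Gamma T}M+\Gamma.
\]
If $T>\Gamma\Lambda$, then $M=\lceil\sqrt{\Gamma T/\Lambda}\,\rceil$ and the right-hand side is at most $4\sqrt{\Gamma\Lambda T}$. Otherwise $R(T)\le T\le\sqrt{\Gamma\Lambda T}$. The theorem follows from $4\sqrt8\le12$.
\end{proof}

We turn to lower bounds. The first shows that a single missing edge of the closure is fatal. The two players concerned cannot correlate their actions, and the adversary can make this correlation necessary.

\begin{theorem}[Linear joint pseudo-regret]\label{thm:linear}
If $\cH\not\subseteq\cG$, then $R^\star(T)\ge\beta_{\min}T/(8n)$ for every $T$.
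\end{theorem}
\begin{proof}
The ends of every edge $i\to j$ of $\cH$ are joined by a walk in which consecutive vertices share a group and all interior vertices exceed $j$. This is clear for edges added by rule~(i). For rule~(ii), concatenate the two walks to the common child. Take an edge $i\to j$ of $\cH$ that is not in $\cG$, and shorten its walk to a simple path with vertex set $U$.

Impose the constraint $a_l=0$ for each $l\notin U$, and the constraint $a_l=a_{l'}\in\{0,1\}$ for each consecutive pair on the path. There are $n-1$ constraints, each within a group. Exactly two joint actions satisfy them all: $\bb^0=0$ and the indicator $\bb^1$ of $U$.

Neither $i$ nor $j$ has a $\cG$-parent in $U$. With $x=\pi_{i,t}(1\mid0)$ and $z=\pi_{j,t}(1\mid0)$, it follows that
\[
p_t(\bb^0)\,p_t(\bb^1)\le x(1-x)z(1-z)\le1/16.
\]
The adversary picks $s\in\{0,1\}$ with $p_t(\bb^s)\le1/4$. Let $f_t(\ba)$ be $\ind\{a_i=s\}$ minus the number of constraints violated by $\ba$. Then $f_t(\bb^s)=1$, $f_t(\bb^{1-s})=0$, and $f_t\le0$ elsewhere. So $\E_{p_t}[f_t]\le1/4$, while the average of $f_t$ over $\bb^0$ and $\bb^1$ is $1/2$.

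Assign each of the $n$ terms of $f_t$ to a group containing its variables. This gives $f_t=\sum_kf_t^k$ with $|f_t^k|\le n$. The rewards $r_t^k=\frac12+\beta_{\min}f_t^k/(2n\beta_k)$ lie in $[0,1]$ and yield $r_t=\frac12+\beta_{\min}f_t/(2n)$. The regret, averaged over the two fixed comparators, is at least $\beta_{\min}T/(8n)$.
\end{proof}

The remaining lower bounds hide small signals in smooth noise. Below, $C$ denotes an absolute constant that may change between occurrences. Let $\phi=\chi^4$, where $\chi(z)=c_0\max\{1-16z^2,0\}$ and $c_0$ makes $\phi$ a probability density. Let $Z_t$ be independent with density $\phi$. Given $\theta_t=\sum_k\theta_t^k(\ba_{\cN_k})$ with $|\theta_t^k|\le\beta_k/4$, the adversary can choose $r_t^k=\frac12+Z_t+\theta_t^k/\beta_k\in[0,1]$. Then
\[
r_t=\tfrac12+Z_t+\theta_t,
\]
and we say that it \emph{plays the signal} $\theta_t$.

Write $\phi_s=\phi(\cdot-s)$ and $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$. For $|s|\le\sigma\le1/4$, define the mixture
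\[
\psi_s=\frac{1+s/\sigma}2\,\phi_\sigma+\frac{1-s/\sigma}2\,\phi_{-\sigma},
\]
which is affine in $s$. We claim that
\begin{equation}\label{eq:hell}
d_H(\phi_s,\phi_{s'})\le C|s-s'|,\qquad d_H(\phi_s,\psi_s)\le C\sigma^2.
\end{equation}
The first bound holds because $\sqrt\phi$ is Lipschitz with bounded support. For the second, note that $|\phi''|\le C\chi^2$, that $\chi$ is Lipschitz, and that the shift in $\psi_s$ has mean $s$. Taylor expansion around $s$ gives $|\psi_s-\phi_s|\le\tau(\sqrt{\phi_s}+\tau)$ pointwise, with $\tau=C\sigma^2$. Treating $\sqrt{\phi_s}\ge\tau$ and $\sqrt{\phi_s}<\tau$ separately gives $|\sqrt{\psi_s}-\sqrt{\phi_s}|\le2\tau$. Both densities vanish outside $[-1/2,1/2]$, so the claim follows.

We also use the following standard comparison. Suppose that two processes use the same strategies and that, given the past and the current joint action, their reward densities in round $t$ are at distance $\delta_t$. Then
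\begin{equation}\label{eq:tv}
\sum_t\delta_t^2\le\delta^2\ \text{ on every trajectory}\quad\Longrightarrow\quad\text{total variation distance}\le\delta.
\end{equation}
Indeed, integrating out the rounds from last to first shows that the Hellinger affinity is at least $1-\delta^2/2$, and total variation is at most $d_H$.

\begin{lemma}[A rarely visited set stays hidden]\label{lem:hide}
There is an absolute constant $c_1>0$ with the following property. Let $\omega$ be drawn from a finite set before play, let $\theta_t$ depend on $\omega$ and on the past actions and rewards, and let $X_\omega\subseteq\cA_\cV$. Suppose that under the signal $\theta_t$ the expected number of visits to $X_\omega$ is at most $T/\kappa$, where $\kappa\ge2$. Put $\Delta=c_1\sqrt{\kappa/T}$. If the signal $\theta_t+\Delta\ind_{X_\omega}$ can be played, then under it the expected number of rounds outside $X_\omega$ is at least $T/24$.
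\end{lemma}
\begin{proof}
Let $B$ be the event that there are at most $3T/(2\kappa)$ visits. By Markov's inequality, it has probability at least $1/3$ under $\theta_t$. Consider the process that adds $\Delta$ only on the first $\lfloor3T/(2\kappa)\rfloor$ visits. By~\eqref{eq:hell} and~\eqref{eq:tv}, it is within total variation $C\Delta\sqrt{T/\kappa}\le1/6$ of the original process, if $c_1$ is small. It gives $B$ the same probability as the signal $\theta_t+\Delta\ind_{X_\omega}$ does. That probability is therefore at least $1/6$. On $B$, at least $T/4$ rounds are outside $X_\omega$.
\end{proof}

This already settles the disjoint case. The lower bound in the next statement is the multi-task bound of \citet{Cohen17} and \citet{Maiti25}, which we rederive for the normalization~\eqref{eq:reward}.

\begin{corollary}[Disjoint cliques]\label{cor:disjoint}
If the groups are disjoint cliques of $\cG$, then
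\[
\frac{c_1}{24}\sum_k\sqrt{|\cA_{\cN_k}|T}\le R^\star(T)\le14\sum_k\sqrt{|\cA_{\cN_k}|T}.
\]
The upper bound holds for every $T$, and the lower bound for all sufficiently large $T$.
\end{corollary}
\begin{proof}
Within a clique, $|\cA_{F_i}|$ at least doubles from one player to the next. The upper bound follows from Theorem~\ref{thm:nested} and $4/(1-2^{-1/2})<14$.

For the lower bound, draw $\omega$ uniformly from $\cA_\cV$. Play the signal $\sum_k\Delta_k\ind\{\ba_{\cN_k}=\omega_{\cN_k}\}$ with $\Delta_k=c_1\sqrt{|\cA_{\cN_k}|/T}$. If the $k$th term is removed, play is independent of $\omega_{\cN_k}$. So Lemma~\ref{lem:hide} applies to this term with $\kappa=|\cA_{\cN_k}|$. The regret against $\omega$, averaged over $\omega$, is thus at least $\sum_k\Delta_kT/24$.
\end{proof}

In particular, the constant in a bound $\mathcal O(\sqrt{T\max_k|\cA_{\cN_k}|})$ must grow linearly with the number of cliques. Once cliques overlap, such a bound fails even on a fixed graph, as we show next. The adversary hides one action at each vertex of a directed path and makes the last one costly to try unless all earlier ones are played. Each follower can learn her leader's hidden action. The adversary centers the penalties so that she cannot report it back through the reward.

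\begin{theorem}[Lower bound along a directed path]\label{thm:path}
Let $\cG$ be moral and let the groups be its maximal cliques, so that $\cH=\cG$. Then $R^\star(T)\ge c\sqrt{KT}$ for all $T\ge T_0$, where $c>0$ is absolute and $T_0$ is polynomial in $D$ and $1/\beta_{\min}$.
\end{theorem}
\begin{proof}
If $K<4$, apply Lemma~\ref{lem:hide} with $\theta_t=0$, a uniform bit $\omega$, $X_\omega=\{a_1=\omega\}$ and $\kappa=2$. This gives regret at least $c_1\sqrt{2T}/24$. Now let $K\ge4$ and fix the strategies. We may assume that their regret is at most $\sqrt{KT}$ against every adversary.

Let $l_1\to\dots\to l_h$ be a path of weight $K$. Draw $\omega_j$ uniformly from $\cA_{l_j}\setminus\{0\}$, independently for $j\in[h]$. For $2\le j\le h$, define
\begin{align*}
e_j(\ba)&=\ind\{a_{l_{j-1}}\ne\omega_{j-1}\}\,\ind\{a_{l_j}\ne0\},\\
\bar e_{j,t}(\ba)&=\ind\{a_{l_{j-1}}\ne\omega_{j-1}\}\,\bigl(1-\pi_{l_j,t}(0\mid\ba_{P_{l_j}})\bigr).
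\end{align*}
We say that player $l_j$ \emph{errs} if $e_j=1$. Since $\cE_{l_j}=P_{l_j}$, the quantity $\bar e_{j,t}$ is her probability of erring given the past and the actions of all earlier players. Let
\[
\theta_t=\varepsilon\sum_{j=2}^h(\bar e_{j,t}-e_j),\qquad\varepsilon=T^{-1/3}.
\]
The $j$th term depends only on the clique $F_{l_j}$, so this signal can be played once $n\varepsilon\le\beta_{\min}/4$. After every history,
\begin{equation}\label{eq:center}
\E_{p_t}[\theta_t]=0,\qquad\text{and}\qquad\theta_t(\bb)=\varepsilon\sum_j\bar e_{j,t}(\bb)\ge0\ \text{ for every error-free }\bb.
\end{equation}

\emph{Errors are rare.} Fix $\omega$. Call a pair $(j,u)$ admissible if $u=\bb_{P_{l_j}}$ for some error-free $\bb$. For such a pair,~\eqref{eq:center} and the regret bound against $\bb$ give $\E\sum_t\bar e_{j,t}(u)\le\sqrt{KT}/\varepsilon$. If $l_j$ is the first player to err in a round and she observes $u$, then $(j,u)$ is admissible: replace her action and all later actions by $0$. So the conditional probability of an error in round $t$ is at most the sum of $\bar e_{j,t}(u)$ over the admissible pairs. By~\eqref{eq:facts} there are at most $D$ of them. The expected number of rounds with an error is therefore at most $D\sqrt K\,T^{5/6}$.

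\emph{The hidden actions are rarely all played.} Let $\sigma=n\varepsilon$. Consider an auxiliary process with the same strategies and the same formula for $\theta_t$, in which $y_t-\frac12$ has density $\psi_{\theta_t(\ba(t))}$ instead of $\phi_{\theta_t(\ba(t))}$. By~\eqref{eq:hell} and~\eqref{eq:tv}, it is within total variation $C\sigma^2\sqrt T=Cn^2T^{-1/6}$ of the true process.

In the auxiliary process, fix $j\in[h]$. Let $Y_t$ record the rewards and the actions of players $1,\dots,l_j$ up to round $t$. Given $\omega$ and the whole past, the law of $\ba_{[l_j]}(t)$ depends only on $Y_{t-1}$. Condition on these actions too, and average over the later players. The terms of $\theta_t$ with index above $j$ have conditional mean zero. Since $\psi_s$ is affine in $s$, the conditional density of $y_t-\frac12$ is $\psi_s$ with
\[
s=\varepsilon\sum_{i=2}^j(\bar e_{i,t}-e_i)(\ba(t)).
\]
This depends only on $Y_{t-1}$, $\ba_{[l_j]}(t)$ and $\omega_1,\dots,\omega_{j-1}$. By induction on $t$, the law of $Y_T$ given $\omega$ depends only on $\omega_1,\dots,\omega_{j-1}$. Hence $\omega_j$ is independent of $(Y_T,\omega_1,\dots,\omega_{j-1})$, and
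\[
\Pr\bigl(a_{l_i}(t)=\omega_i\text{ for all }i\le j\bigr)\le\frac{\Pr\bigl(a_{l_i}(t)=\omega_i\text{ for all }i<j\bigr)}{A_{l_j}-1}.
\]
Iterating over $j$, in each round all $h$ hidden actions are played with probability at most $1/K$. In the true process this probability is at most $1/K+Cn^2T^{-1/6}$.

\emph{Conclusion.} Let $X_\omega=\{a_{l_h}=\omega_h\}$. Every $\omega_j$ is nonzero, so an error-free joint action in $X_\omega$ satisfies $a_{l_j}=\omega_j$ for $j=h,h-1,\dots,1$. The expected number of visits to $X_\omega$ is thus at most
\[
T/K+(Cn^2+D\sqrt K)\,T^{5/6}\le2T/K,
\]
provided that $T\ge K^6(Cn^2+D\sqrt K)^6$. Apply Lemma~\ref{lem:hide} with $\kappa=K/2$. The new signal can be played once $n\varepsilon+\Delta\le\beta_{\min}/4$. The comparator that equals $\omega$ on the path and $0$ elsewhere is error-free and lies in $X_\omega$. By~\eqref{eq:center}, the regret against it is at least $\Delta$ times the expected number of rounds outside $X_\omega$. For some $\omega$ it is therefore at least $\Delta T/24=(c_1/24)\sqrt{KT/2}$. Since $n,K\le D$, all conditions on $T$ are polynomial in $D$ and $1/\beta_{\min}$.
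\end{proof}

We can now state the main result.

\begin{theorem}[Minimax joint pseudo-regret in DAG-based games]\label{thm:main}
Let $\cG$ be any DAG, let $\cC$ be any family of groups, and let $\cH$ be its closure.
\begin{enumerate}
\item[(a)] If $\cH\not\subseteq\cG$, then $R^\star(T)=\Theta(T)$. If $\cH\subseteq\cG$, then $R^\star(T)=\Theta(\sqrt T)$ and, for every $T$,
\[
R^\star(T)\le12\sqrt{DT\log_2(6D)\log_2|\cA_\cV|}.
\]
The constants in $\Theta$ depend on the game but not on $T$.
\item[(b)] Let the groups be the maximal cliques of $\cG$. Then sublinear regret is possible if and only if $\cG$ is moral. In that case, for $T\ge T_0$, we have $R^\star(T)\ge c\sqrt{KT}$ and
\[
c_n\sqrt{T\max_Q|\cA_Q|}\;\le\;R^\star(T)\;\le\;C_n\sqrt{T\max_Q|\cA_Q|}\;\log_2|\cA_\cV|.
\]
Here $Q$ ranges over the directed paths of $\cG$, and $c_n,C_n>0$ depend only on $n$. The logarithm can be dropped if $\cG$ is transitive.
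\end{enumerate}
\end{theorem}
\begin{proof}
Part~(a) combines Theorems~\ref{thm:upper} and~\ref{thm:linear} with the bound $c_1\sqrt{2T}/24$ from the start of the proof of Theorem~\ref{thm:path}, which holds in every game for large $T$.

In part~(b), rule~(i) produces exactly the edges of $\cG$. Rule~(ii) adds nothing if and only if $\cG$ is moral. The bounds follow from Theorems~\ref{thm:nested}, \ref{thm:upper} and~\ref{thm:path}, together with~\eqref{eq:facts} and $K\le\max_Q|\cA_Q|\le2^nK$.
\end{proof}

\section{Numerical examples}

We evaluate the bounds on several graphs, always taking the maximal cliques as groups. The values in Table~\ref{tab} are computed from~\eqref{eq:KD}, and no simulations are involved.

\begin{table}[ht]
\centering
\begin{tabular}{lccl}
\toprule
Graph & Actions & $D$ & $R^\star(T)$ for large $T$\\
\midrule
Clique & $A$ & $A^n-1$ & $\Theta(A^{n/2}\sqrt T)$\\
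Chain & $2$ & $n(n+1)/2$ & $\mathcal O(n^{3/2}\sqrt{T\log n})$\\
Chain & $3$ & $2^{n+2}-2n-4$ & $\Omega(2^{n/2}\sqrt T)$ and $\mathcal O(n2^{n/2}\sqrt T)$\\
$1\to3\leftarrow2$ & $A$ & -- & $\Theta(T)$\\
\bottomrule
\end{tabular}
\caption{Minimax joint pseudo-regret for $n\ge2$ players with equally many actions each.}\label{tab}
\end{table}

On the ternary chain, the rewards span a space of dimension at most $9n$. A central controller therefore has regret $\mathcal O(n\sqrt T)$, and decentralization costs a factor $\Omega(2^{n/2}/n)$. With two actions per player, the cost is at most polynomial. More generally, on any rooted tree with edges directed away from the root we have $D\le n^2K$. Theorems~\ref{thm:upper} and~\ref{thm:path} then match up to a factor $\mathcal O(n\log|\cA_\cV|)$.

Consider also the seven-player graph in Figure~1 of \citet{Ostman23}, with $A$ actions per player. It is moral, and its maximal cliques are $\{1,2\}$, $\{2,3,4\}$, $\{1,5,6\}$ and $\{6,7\}$. With $x=A-1$, we find $D=7x+8x^2+6x^3+2x^4$ and $K=x^4$. Up to logarithms in $A$, the minimax regret is $A^2\sqrt T$, while a central controller attains $A^{3/2}\sqrt T$. Deleting the edge $1\to5$ makes the regret linear.

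\section{Conclusion}

We have characterized the observation graphs on which a team with a common bandit reward can learn against an adaptive adversary. Whenever learning is possible, the regret has order $\sqrt T$. For rewards on the maximal cliques, its dependence on the action sets is governed by directed paths.

Our bounds leave three questions open. When $n$ grows, the sum $D$ and the maximum $K$ can be far apart, and we do not know the exact rate on every moral graph. Theorem~\ref{thm:path} needs a long horizon, so smaller dependence on the depth may be possible at a worse power of $T$. Its proof also uses that players observe only their parents in the closure, and it is open whether additional observation edges reduce the regret.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2017)]{Agarwal17}
A.~Agarwal, H.~Luo, B.~Neyshabur, and R.~E. Schapire.
Corralling a band of bandit algorithms. In \emph{COLT}, 2017.

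\bibitem[Boursier and Perchet(2019)]{Boursier19}
E.~Boursier and V.~Perchet.
SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. In \emph{NeurIPS}, 2019.

\bibitem[Bubeck et~al.(2012)]{Bubeck12}
S.~Bubeck, N.~Cesa-Bianchi, and S.~M. Kakade.
Towards minimax policies for online linear optimization with bandit feedback. In \emph{COLT}, 2012.

\bibitem[Bubeck et~al.(2020)]{Bubeck20}
S.~Bubeck, Y.~Li, Y.~Peres, and M.~Sellke.
Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without. In \emph{COLT}, 2020. arXiv:1904.12233.

\bibitem[Chang et~al.(2021)]{Chang21}
W.~Chang, M.~Jafarnia-Jahromi, and R.~Jain.
Online learning for cooperative multi-player multi-armed bandits. arXiv:2109.03818, 2021.

\bibitem[Cohen et~al.(2017)]{Cohen17}
A.~Cohen, T.~Hazan, and T.~Koren.
Tight bounds for bandit combinatorial optimization. In \emph{COLT}, 2017.

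\bibitem[Cross(1973)]{Cross73}
J.~G. Cross.
A stochastic learning model of economic behavior. \emph{Quarterly Journal of Economics}, 87(2), 1973.

\bibitem[Foster et~al.(2020)]{Foster20}
D.~J. Foster, C.~Gentile, M.~Mohri, and J.~Zimmert.
Adapting to misspecification in contextual bandits. In \emph{NeurIPS}, 2020.

\bibitem[Gan(2026)]{Gan26}
C.~Gan.
Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.

\bibitem[Kao et~al.(2022)]{Kao22}
H.~Kao, C.-Y. Wei, and V.~Subramanian.
Decentralized cooperative reinforcement learning with hierarchical information structure. In \emph{ALT}, 2022.

\bibitem[Koller and Friedman(2009)]{Koller09}
D.~Koller and N.~Friedman.
\emph{Probabilistic Graphical Models: Principles and Techniques}. MIT Press, 2009.

\bibitem[Lancewicki and Mansour(2025)]{Lancewicki25}
T.~Lancewicki and Y.~Mansour.
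Near-optimal regret using policy optimization in online MDPs with aggregate bandit feedback. arXiv:2502.04004, 2025.

\bibitem[Luo et~al.(2021)]{Luo21}
H.~Luo, C.-Y. Wei, and C.-W. Lee.
Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. In \emph{NeurIPS}, 2021.

\bibitem[Maiti et~al.(2025)]{Maiti25}
A.~Maiti, Z.~Fan, K.~Jamieson, L.~J. Ratliff, and G.~Farina.
Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461, 2025.

\bibitem[\"Ostman et~al.(2023)]{Ostman23}
J.~\"Ostman, A.~Gattami, and D.~Gillblad.
Decentralized online bandit optimization on directed graphs with regret bounds. arXiv:2301.11802, 2023.

\bibitem[Rose et~al.(1976)]{Rose76}
D.~J. Rose, R.~E. Tarjan, and G.~S. Lueker.
Algorithmic aspects of vertex elimination on graphs. \emph{SIAM Journal on Computing}, 5(2), 1976.

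\bibitem[Zimmert and Marinov(2024)]{Zimmert24}
J.~Zimmert and T.~V. Marinov.
Incentive-compatible bandits: Importance weighting no more. arXiv:2405.06480, 2024.

\bibitem[Zimmert and Seldin(2021)]{Zimmert21}
J.~Zimmert and Y.~Seldin.
Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{Journal of Machine Learning Research}, 22, 2021.

\end{thebibliography}
\end{document}
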